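\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\Fi}{\mathbf \Phi}
\newcommand{\Ps}{\mathbf \Psi}
\newcommand{\I}{\mathbf{Id}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand*{\ip}[1]{\left\langle{#1}\right\rangle}
\newcommand*{\norm}[1]{\left\lVert{#1}\right\rVert}
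\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of stable reconstruction\\ in the quaternion algebra}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
\textbf{Keywords}: compressed sensing, quaternion, restricted isometry property, $\ell_1$-norm minimization.

\begin{abstract}
Bade\'nska and B{\l}aszczyk proved that $\ell_1$-norm minimization stably reconstructs quaternion signals when the measurement matrix has restricted isometry constant $\delta_{2s}<\sqrt2-1$. We give a short, self-contained proof of their theorem, in which the error is not decomposed into a sum or a convex combination of sparse vectors. The same argument yields smaller error constants and covers the whole range $\delta_{2s}<1/\sqrt2$, which is known to be optimal.
\end{abstract}

\section{Introduction}

E.~Cand\`es, J.~Romberg and T.~Tao discovered that the \textit{restricted isometry property} (RIP) of a matrix $\Fi$ makes it possible to recover a nearly sparse signal from noisy measurements by minimizing the $\ell_1$-norm \cite{crt,ct}. The best known form of this result, with the condition $\delta_{2s}<\sqrt2-1$, is due to Cand\`es \cite{cRIP}. A.~Bade\'nska and {\L}.~B{\l}aszczyk established it, with the same constants, for quaternion signals and matrices \cite[Theorem~4.1]{bb}. They use the spectral theorem for quaternion Hermitian matrices and then follow Cand\`es: the reconstruction error is sorted and cut into groups of $s$ coordinates, each group is compared with the preceding one, and the resulting cross terms are summed.

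Two methods are in common use for results of this kind. The first is the cutting into groups just described. Its shortest version (\cite[Theorem~6.9]{fr}, \cite[Section~15.3]{bss}) needs $\delta_{2s}<1/3$, so it does not give the theorem of \cite{bb}. A more delicate version reaches $4/\sqrt{41}$ \cite{as}. The second method, due to T.~Cai and A.~Zhang \cite{cz1,cz2}, writes the tail of the error as a convex combination of sparse vectors. Once this representation has been proved, the condition of \cite{cz1} follows quickly, as G.~Xu and Z.~Xu showed \cite{xx}. Together with a quadratic identity with suitably tuned parameters, it gives the condition $\delta_{2s}<1/\sqrt2$ \cite{cz2}, which cannot be relaxed \cite{dg}. Both methods extend to block-sparse signals \cite{cl,em,tg}. A quaternion signal is a real signal with blocks of length four, so we claim no novelty for the threshold $1/\sqrt2$.

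In this article we prove the theorem of \cite{bb} with neither decomposition (Theorem~\ref{main}). Let $\h$ be the error, let $\uu$ consist of its $s$ largest coordinates, and put $\w=\uu-\Fi^*\Fi\uu$. Then
$$ \norm{\uu}_2^2=\ip{\Fi\uu,\Fi\h}+\ip{\w,\h}, $$
and the first term is controlled by the noise. The idea is to estimate the second term by selecting the largest coordinates of $\w$, leaving the tail of $\h$ in one piece. Only $2s$ coordinates of $\w$ enter the estimate. Thus the RIP is used on a single set of indices, and the proof ends with a linear inequality.

The ingredients are known. Lemma~\ref{top} is a form of the classical duality for Ky Fan norms \cite[Chapter~IV]{bhatia}. It is the dual counterpart of the polytope lemma \cite[Lemma~1.1]{cz2}, but its proof is one displayed line, whereas the polytope lemma is proved there by an inductive construction. Lemma~\ref{defect} is standard in the study of thresholding algorithms \cite[Chapter~6]{fr}. Inequalities \eqref{tube} and \eqref{cone} go back to \cite{crt}. The control of the tail by its $\ell_1$- and $\ell_\infty$-norms comes from \cite{cz1,cz2}, which are the closest earlier works; see also \cite{zhang}. Large coordinates of a dual vector are singled out already in the certificate construction of \cite{ct}, and the benefit of treating diagonal and off-diagonal terms together appears in \cite{as}. Our contribution is the way these are combined in \eqref{key}, which replaces the central part of the earlier proofs.

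Sections~2 and~3 each contain the necessary definitions and one lemma. The theorem is proved in Section~4. Section~5 treats exact data and the optimality of the threshold. None of the results cited above is used in the proofs.

\section{Algebra of quaternions}

Let $\HH$ be the algebra of quaternions, with conjugation $q\mapsto\overline q$ and norm $|q|=\sqrt{q\overline q}$. The conjugate transpose of a matrix or a column vector is marked by an asterisk. For $\x\in\HH^n$ we write $\norm{\x}_p$ for the $\ell_p$-norm of $(|x_1|,\ldots,|x_n|)$.

We use only the \emph{real} inner product
$$ \ip{\x,\y}=\operatorname{Re}(\y^*\x)=\sum_{i=1}^n\operatorname{Re}(\overline{y_i}x_i). $$
This is the Euclidean inner product of $\R^{4n}$, and its norm is $\norm{\cdot}_2$. For $\Fi\in\HH^{m\times n}$ we have $(\Fi^*\y)^*=\y^*\Fi$, hence $\ip{\Fi\x,\y}=\ip{\x,\Fi^*\y}$. Non-commutativity will play no further role.

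Fix an integer $s$ with $1\le s\le n$. For $T\subset\{1,\ldots,n\}$, the vector $\x_T\in\HH^n$ agrees with $\x$ on $T$ and vanishes on the complement $T^c$. We call $T$ a \textit{leading set} of $\x$ if $\#T=s$ and $|x_i|\ge|x_j|$ whenever $i\in T$ and $j\notin T$. In that case $\x_T$ is a best $s$-sparse approximation of $\x$, denoted by $\x_s$. Ties may be broken arbitrarily.

\begin{lemma}\label{top}
Let $b\ge0$ and let $\vv\in\HH^n$ satisfy $\norm{\vv}_1\le b\sqrt s$ and $\norm{\vv}_\infty\le b/\sqrt s$. If $S$ is a leading set of $\z\in\HH^n$, then
$$ \ip{\z,\vv}\le b\norm{\z_S}_2. $$
\end{lemma}

\begin{proof}
Put $\lambda=\min_{i\in S}|z_i|$. Since $|z_i|\ge\lambda$ on $S$ and $|z_i|\le\lambda$ outside $S$,
$$ \ip{\z,\vv}\le\lambda\norm{\vv}_1+\sum_{i\in S}(|z_i|-\lambda)|v_i|
\le\lambda b\sqrt s+\frac{b}{\sqrt s}\left(\norm{\z_S}_1-s\lambda\right)
=\frac{b}{\sqrt s}\norm{\z_S}_1, $$
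and $\norm{\z_S}_1\le\sqrt s\norm{\z_S}_2$.
\end{proof}

\section{Restricted Isometry Property}

A vector is $k$-\textit{sparse} if no more than $k$ of its coordinates are nonzero.

\begin{definition}
A matrix $\Fi\in\HH^{m\times n}$ has the $k$-restricted isometry property with a constant $\delta\ge0$ if every $k$-sparse $\z\in\HH^n$ satisfies
$$ (1-\delta)\norm{\z}_2^2\le\norm{\Fi\z}_2^2\le(1+\delta)\norm{\z}_2^2. $$
The least such $\delta$ is denoted by $\delta_k$.
\end{definition}

In terms of the self-adjoint map $\Ps=\I-\Fi^*\Fi$, the condition reads $|\ip{\Ps\z,\z}|\le\delta\norm{\z}_2^2$.

\begin{lemma}\label{defect}
Let $\Fi$ have the $k$-restricted isometry property with a constant $\delta$. If $\uu\in\HH^n$ is supported in a set $U$ with $\#U\le k$, then
$$ \norm{(\Ps\uu)_U}_2\le\delta\norm{\uu}_2. $$
\end{lemma}

\begin{proof}
We may assume that $(\Ps\uu)_U\ne0$ and $\norm{\uu}_2=1$. Let $\z=(\Ps\uu)_U/\norm{(\Ps\uu)_U}_2$. The vectors $\uu\pm\z$ are supported in $U$, so
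\begin{align*}
4\norm{(\Ps\uu)_U}_2=4\ip{\Ps\uu,\z}&=\ip{\Ps(\uu+\z),\uu+\z}-\ip{\Ps(\uu-\z),\uu-\z}\\
&\le\delta\left(\norm{\uu+\z}_2^2+\norm{\uu-\z}_2^2\right)=4\delta.\qedhere
\end{align*}
\end{proof}

\section{Stable reconstruction from noisy data}

We now state the main result. Its comparison with \cite[Theorem~4.1]{bb} follows the proof.

\begin{theorem}\label{main}
Let $\Fi\in\HH^{m\times n}$ have the $2s$-restricted isometry property with a constant $\delta<1/\sqrt2$. Let $\x\in\HH^n$ and $\y=\Fi\x+\e$, where $\norm{\e}_2\le\eta$. Then every solution $\x^\#$ of
\begin{equation}\label{problem}
\argmin_{\z\in\HH^n}\norm{\z}_1\quad\text{subject to}\quad\norm{\Fi\z-\y}_2\le\eta
\end{equation}
obeys
\begin{equation}\label{bound}
\norm{\x^\#-\x}_2\le\frac{D_0}{\sqrt s}\norm{\x-\x_s}_1+D_1\eta,
\end{equation}
where
$$ D_0=\frac{2}{1-\sqrt2\,\delta},\qquad D_1=\frac{2\sqrt2\,\sqrt{1+\delta}}{1-\sqrt2\,\delta}. $$
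\end{theorem}

\begin{proof}
Let $\h=\x^\#-\x$, let $T$ be a leading set of $\h$, and write $\uu=\h_T$, $\vv=\h_{T^c}$. Put
$$ \epsilon=\frac{\norm{\x-\x_s}_1}{\sqrt s},\qquad a=\norm{\uu}_2,\qquad b=a+2\epsilon,\qquad R=\sqrt{a^2+b^2}. $$

We begin with the usual consequences of \eqref{problem}. Both $\x$ and $\x^\#$ are feasible, hence
\begin{equation}\label{tube}
\norm{\Fi\h}_2\le2\eta.
\end{equation}
If $T_0$ is a leading set of $\x$, minimality gives
$$ \norm{\x}_1\ge\norm{\x+\h}_1\ge\norm{\x_{T_0}}_1-\norm{\h_{T_0}}_1+\norm{\h_{T_0^c}}_1-\norm{\x_{T_0^c}}_1. $$
As $T$ carries the largest coordinates of $\h$, it follows that
\begin{equation}\label{cone}
\norm{\vv}_1\le\norm{\h_{T_0^c}}_1\le\norm{\h_{T_0}}_1+2\epsilon\sqrt s\le\norm{\uu}_1+2\epsilon\sqrt s\le b\sqrt s.
\end{equation}
For the same reason $\norm{\vv}_\infty\le a/\sqrt s\le b/\sqrt s$. Thus $\norm{\vv}_2^2\le\norm{\vv}_1\norm{\vv}_\infty\le b^2$, and so $\norm{\h}_2\le R$.

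It remains to bound $R$. Let $\w=\Ps\uu$ and let $S$ be a leading set of $\w_{T^c}$. We apply in turn Lemma~\ref{top}, the Cauchy--Schwarz inequality in $\R^2$, and Lemma~\ref{defect} with $U=T\cup S$:
\begin{equation}\label{key}
\begin{aligned}
\ip{\w,\h}=\ip{\w_T,\uu}+\ip{\w_{T^c},\vv}&\le a\norm{\w_T}_2+b\norm{\w_{S\setminus T}}_2\\
&\le R\norm{\w_{T\cup S}}_2\le\delta aR.
\end{aligned}
\end{equation}
Together with \eqref{tube} and $\norm{\Fi\uu}_2\le a\sqrt{1+\delta}$, this gives
$$ a^2=\ip{\uu,\h}=\ip{\Fi\uu,\Fi\h}+\ip{\w,\h}\le a\left(2\eta\sqrt{1+\delta}+\delta R\right). $$
Hence, also in the trivial case $a=0$,
\begin{equation}\label{head}
a\le2\eta\sqrt{1+\delta}+\delta R.
\end{equation}
Finally, $R$ is the length of the vector $(a,a)+(0,2\epsilon)\in\R^2$, so
$$ R\le\sqrt2\,a+2\epsilon\le2\sqrt2\,\eta\sqrt{1+\delta}+\sqrt2\,\delta R+2\epsilon. $$
Since $\sqrt2\,\delta<1$, we conclude that $\norm{\h}_2\le R\le D_0\epsilon+D_1\eta$.
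\end{proof}

Theorem~4.1 of \cite{bb} asserts \eqref{bound} for $\delta<\sqrt2-1$, with $D_0$ and $D_1$ replaced by
$$ C_0=\frac{2\left(1+(\sqrt2-1)\delta\right)}{1-(\sqrt2+1)\delta},\qquad
C_1=\frac{4\sqrt{1+\delta}}{1-(\sqrt2+1)\delta}. $$
In this range $0<1-(\sqrt2+1)\delta\le1-\sqrt2\,\delta$, and the numerators of $D_0,D_1$ do not exceed those of $C_0,C_1$. Therefore $D_0\le C_0$ and $D_1\le C_1$, and Theorem~\ref{main} contains that theorem with its stated constants.

\section{Stable reconstruction from exact data}

For $\eta=0$ the same inequalities also control the $\ell_1$-norm of the error.

\begin{corollary}\label{exact}
Let $\Fi$ be as in Theorem~\ref{main}, let $\x\in\HH^n$, and let $\x^\#$ minimize $\norm{\z}_1$ subject to $\Fi\z=\Fi\x$. Then
$$ \norm{\x^\#-\x}_1\le2(1+\delta D_0)\norm{\x-\x_s}_1
\quad\text{and}\quad
\norm{\x^\#-\x}_2\le\frac{D_0}{\sqrt s}\norm{\x-\x_s}_1. $$
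In particular, an $s$-sparse $\x$ is the only minimizer.
\end{corollary}

\begin{proof}
The second estimate is \eqref{bound}. In the notation of the previous proof, \eqref{head} gives $a\le\delta R\le\delta D_0\epsilon$. By \eqref{cone},
\[ \norm{\h}_1=\norm{\uu}_1+\norm{\vv}_1\le(a+b)\sqrt s=2(a+\epsilon)\sqrt s\le2(1+\delta D_0)\,\epsilon\sqrt s.\qedhere \]
\end{proof}

This contains \cite[Corollary~5.1]{bb}, because for $\delta<\sqrt2-1$
$$ 2(1+\delta D_0)=2+\frac{4\delta}{1-\sqrt2\,\delta}\le2+\frac{4\sqrt2\,\delta}{1-(\sqrt2+1)\delta}=C_0. $$

No number larger than $1/\sqrt2$ can serve as a threshold for all $s$. The real examples of \cite{cz2,dg} are rescaled projections, and we check that this construction works over $\HH$. Take integers $N\ge s\ge1$ and put $r=s/N$. Let $\g\in\R^{s+N}$ have $s$ coordinates equal to $1$, followed by $N$ coordinates equal to $r$. Then $\norm{\g}_2^2=s(1+r)$, and $|\g^*\z|^2\le s(1+r^2)\norm{\z}_2^2$ for every $2s$-sparse $\z\in\HH^{s+N}$. For such $\z$, the projection $\mathbf P=\I-\g\g^*/\norm{\g}_2^2$ therefore satisfies
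$$ (1-\mu)\norm{\z}_2^2\le\norm{\mathbf P\z}_2^2\le\norm{\z}_2^2,\qquad\text{where}\quad\mu=\frac{1+r^2}{1+r}. $$
Thus $\Fi=\sqrt{2/(2-\mu)}\,\mathbf P$ has the $2s$-restricted isometry property with the constant $\mu/(2-\mu)$, which tends to $1/\sqrt2$ as $r\to\sqrt2-1$. Yet the $s$-sparse vector $\x=\g_{\{1,\ldots,s\}}$ is not uniquely reconstructed, since $\x-\g$ has the same measurements and the same $\ell_1$-norm.

\section{Conclusions}

The reconstruction theorem of \cite{bb} follows from the standard consequences of minimality and the single estimate \eqref{key}. The proof needs no quaternion spectral theory, no summation over groups of coordinates, no convex representation by sparse vectors and no optimization of parameters. It uses only that $\Fi$ is real-linear and that each coordinate lies in a Euclidean space. It therefore applies unchanged to real, complex and block-sparse signals, and in particular gives a short proof of the condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang. We do not claim that the constants $D_0$ and $D_1$ are optimal.

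\begin{thebibliography}{99}

\bibitem{as} J.~Andersson, J.-O.~Str\"omberg, \textit{On the theorem of uniform recovery of random sampling matrices}, arXiv:1206.5986.

\bibitem{bb} A.~Bade\'nska, {\L}.~B{\l}aszczyk, \textit{Compressed sensing in the quaternion algebra}, arXiv:1704.08202.

\bibitem{bss} A.~S.~Bandeira, A.~Singer, T.~Strohmer, \textit{Mathematics of Data Science}, arXiv:2607.11938.

\bibitem{bhatia} R.~Bhatia, \textit{Matrix Analysis}, Springer, 1997.

\bibitem{cz1} T.~T.~Cai, A.~Zhang, \textit{Compressed sensing and affine rank minimization under restricted isometry}, IEEE Trans. Signal Process. 61 (2013), 3279--3290.

\bibitem{cz2} T.~T.~Cai, A.~Zhang, \textit{Sparse representation of a polytope and recovery of sparse signals and low-rank matrices}, IEEE Trans. Inform. Theory 60 (2014), 122--132; arXiv:1306.1154.

\bibitem{cRIP} E.~J.~Cand\`es, \textit{The restricted isometry property and its implications for compressed sensing}, C. R. Math. Acad. Sci. Paris 346 (2008), 589--592.

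\bibitem{crt} E.~J.~Cand\`es, J.~Romberg, T.~Tao, \textit{Stable signal recovery from incomplete and inaccurate measurements}, Comm. Pure Appl. Math. 59 (2006), 1207--1223.

\bibitem{ct} E.~J.~Cand\`es, T.~Tao, \textit{Decoding by linear programming}, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{cl} W.~Chen, Y.~Li, \textit{The high order block RIP condition for signal recovery}, arXiv:1610.06294.

\bibitem{dg} M.~E.~Davies, R.~Gribonval, \textit{Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$}, IEEE Trans. Inform. Theory 55 (2009), 2203--2214.

\bibitem{em} Y.~C.~Eldar, M.~Mishali, \textit{Robust recovery of signals from a structured union of subspaces}, IEEE Trans. Inform. Theory 55 (2009), 5302--5316.

\bibitem{fr} S.~Foucart, H.~Rauhut, \textit{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{tg} Y.~Traonmilin, R.~Gribonval, \textit{Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all}, arXiv:1510.00504.

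\bibitem{xx} G.~Xu, Z.~Xu, \textit{On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals}, arXiv:1305.6021.

\bibitem{zhang} R.~Y.~Zhang, \textit{Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO}, arXiv:2608.29018.

\end{thebibliography}

\end{document}
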